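\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}[section]
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\cA}{\mathcal{A}}

\title{A Short Proof of Consistency of the Join-Two-Together Method\\ for Group-wise Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The join-two-together (JTT) method of Ohishi and Oda clusters linear regressions on a graph by examining each edge with a generalized $C_p$ criterion.
Their main theorem states that it recovers the true edges in a high-dimensional limit, and gives a convergence order.
Their proof uses higher moments of ratios of chi-square variables and treats true and false edges by separate arguments.
We give a short, self-contained proof in which one application of Markov's inequality covers both kinds of edge.
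The proof yields an explicit finite-sample bound and shows that only the first term of the known convergence order is needed.
It also covers the boundary case of the signal condition, which the original argument does not reach as written.
\end{abstract}

\section{Introduction}

Consider $m \ge 2$ independent normal linear regressions
\begin{align}
\label{model}
  \bm y_j \sim N_{n_j}(\bm X_j \bm\beta_j, \sigma^2 \bm I_{n_j}) \quad (j \in V = \{1, \ldots, m\}),
\end{align}
in which each $\bm X_j$ is a nonrandom $n_j \times p$ matrix of rank $p$.
The groups are the vertices of a given graph $(V, E)$, whose edges are written $(k, \ell)$ with $k < \ell$.
To cluster the groups is to find the edges along which $\bm\beta_k = \bm\beta_\ell$.
Network Lasso \citep{Hallac} does this by penalized optimization.
\citet{OO} proposed instead the join-two-together (JTT) method, which keeps an edge if merging its two groups does not increase the generalized $C_p$ ($GC_p$) criterion \citep{Atkinson}.
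The method is an analogue of the kick-one-out (KOO) method for variable selection \citep{Zhao, Nishii}.
The main theorem of \citet{OO}, their Theorem~1, gives a class of penalties for which the JTT method is consistent while $p$ and $m$ may grow with the sample sizes.
Its proof follows the analysis of the KOO method by \citet{OY}, and quotes from that paper estimates for the even central moments of central and non-central chi-square ratios.

This paper proves the theorem without those estimates.
An edge is kept when a ratio $u/v$ of independent chi-square variables is at most a threshold $a$.
For a suitable penalty, either kind of error requires that $u - av$ fail to have the sign of its mean, and we bound the probability of this single event by the method of \citet{Chernoff}.
That method is standard for such variables.
It underlies the chi-square inequalities of \citet{LM} and \citet{Birge}, and the inequality of \citet{Bechar} for indefinite Gaussian quadratic forms, of which $u - av$ is an example.
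Related bounds for the central $F$ distribution appear in \citet{BHL} and \citet{Chen}, and \citet{Rossell} uses moment generating functions to bound $F$ tails in model selection.
The simplification here comes from a particular form of the bound.
It is the same for both tails, involves only $a$ and the two means, and takes a few lines to prove.

Section~\ref{sec pre} fixes the notation and assumptions.
Section~\ref{sec main} states the results and compares the proofs, and Section~\ref{sec con} is a brief conclusion.
The Appendix contains the complete proofs.

\section{Preliminaries}
\label{sec pre}

We work in the setting of \citet{OO}.
Put $n_0 = \min_j n_j$, $N = \sum_j (n_j - p)$, and $q = \#(E) \le m^2$, and suppose that $N > 4$.
The true parameters in \eqref{model} are $\bm\beta_j^\ast$ and $\sigma_\ast^2 > 0$.
The set of true edges is $E_\ast$, and $\bm\beta_k^\ast = \bm\beta_\ell^\ast$ for $(k, \ell) \in E_\ast$.
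We call the edges in $E \setminus E_\ast$ false.
Write
\begin{align*}
  \bm M_j = \bm X_j' \bm X_j, \quad
  \hat{\bm\beta}_j = \bm M_j^{-1} \bm X_j' \bm y_j, \quad
  \bm A_{k\ell} = \bm M_k (\bm M_k + \bm M_\ell)^{-1} \bm M_\ell .
\end{align*}
Since $\bm A_{k\ell}^{-1} = \bm M_k^{-1} + \bm M_\ell^{-1}$, the matrix $\bm A_{k\ell}$ is symmetric and positive definite.
Let $R_0$ be the minimum of $\sum_j \| \bm y_j - \bm X_j \bm\beta_j \|^2$, let $R_{k\ell}$ be its minimum subject to $\bm\beta_k = \bm\beta_\ell$, and let $s^2 = R_0 / N$.
For a penalty $\alpha > 0$, the criteria of the unrestricted and the restricted model are
\begin{align*}
  GC_p^{(0)}(\alpha) = R_0 / s^2 + \alpha m p, \quad
  GC_p^{(k\ell)}(\alpha) = R_{k\ell} / s^2 + \alpha (m - 1) p,
\end{align*}
and the JTT method returns
\begin{align*}
  \hat E(\alpha) = \left\{ (k, \ell) \in E \mid GC_p^{(k\ell)}(\alpha) \le GC_p^{(0)}(\alpha) \right\}.
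\end{align*}

All limits are taken along a sequence of models and penalties for which
\begin{align}
\label{AFW}
  n_0 \to \infty, \quad p / n_0 \to p_0 \in [0, 1), \quad m / n_0 \to m_0 \in [0, \infty).
\end{align}
In the following assumptions, $c_1 > 0$, $c_2 > 0$, and $c_3 \ge 1/2$ are constants, and $\lambda_{\min}$ denotes the smallest eigenvalue.
\begin{description}
\item[Assumption A1.] $E_\ast \subseteq E$.
\item[Assumption A2.] $\lambda_{\min}(\bm A_{k\ell}) \ge c_1 n_0$ for every false edge $(k, \ell)$.
\item[Assumption A3.] $\| \bm\beta_k^\ast - \bm\beta_\ell^\ast \|^2 / \sigma_\ast^2 \ge c_2 n_0^{c_3 - 1}$ for every false edge $(k, \ell)$.
\end{description}

The decision on one edge is a classical $F$ test for the equality of two regressions (cf.\ \citealp{Chow}).
Precisely, as we verify in Appendix~\ref{ap dist},
\begin{align}
\label{dist}
  GC_p^{(k\ell)}(\alpha) - GC_p^{(0)}(\alpha) = \frac{N u_{k\ell}}{v} - \alpha p, \quad
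  u_{k\ell} \sim \chi^2(p, \delta_{k\ell}), \quad v \sim \chi^2(N),
\end{align}
where $u_{k\ell}$ is independent of $v$ and the non-centrality parameter is
\begin{align*}
  \delta_{k\ell} = (\bm\beta_k^\ast - \bm\beta_\ell^\ast)' \bm A_{k\ell} (\bm\beta_k^\ast - \bm\beta_\ell^\ast) / \sigma_\ast^2 .
\end{align*}
This parameter vanishes on true edges.
On false edges, multiplying the bounds in Assumptions A2 and A3 gives
\begin{align}
\label{delmin}
  \delta_{\min} := \min_{(k, \ell) \in E \setminus E_\ast} \delta_{k\ell} \ge c_1 c_2 n_0^{c_3},
\end{align}
where $\delta_{\min} = \infty$ if there is no false edge.

\section{Main results}
\label{sec main}

\subsection{Consistency}

For a fixed positive integer $r_1$, \citet{OO} consider the class of penalty sequences
\begin{align*}
  \cA = \left\{ \frac{N}{N - 2} + \beta \ \middle|\ \beta > 0,\ \frac{\beta p^{1/2}}{m^{1/r_1}} \to \infty,\ \frac{\beta p}{n_0^{c_3}} \to 0 \right\}.
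\end{align*}
The following is their main theorem with a smaller remainder (see Appendix~\ref{ap main} for the proof).

\begin{Thm}
\label{th main}
Under Assumptions A1--A3 and \eqref{AFW}, every $\alpha \in \cA$ satisfies
\begin{align}
\label{order}
  \Pr\left( \hat E(\alpha) = E_\ast \right) = 1 - O\left( m^2 \beta^{-2 r_1} p^{-r_1} \right) \to 1 .
\end{align}
\end{Thm}

In the original statement, the remainder is
\begin{align*}
\begin{cases}
  O\left( m^2 \beta^{-2 r_1} p^{-r_1} + n_0^{2 - c_3 r_2} + m^{2 - r_2} n_0^{-r_2} \right) & (c_3 \ge 1), \\[2pt]
  O\left( m^2 \beta^{-2 r_1} p^{-r_1} + n_0^{2 + r_2 - 2 c_3 r_2} \right) & (1/2 \le c_3 < 1),
\end{cases}
\end{align*}
with an integer $r_2 > 2$.
The additional terms are positive, so \eqref{order} implies both cases for every $r_2$.
Removing these terms matters at $c_3 = 1/2$.
There $n_0^{2 + r_2 - 2 c_3 r_2} = n_0^2$ for all $r_2$, so the original remainder does not tend to zero.
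Theorem~\ref{th main} confirms that consistency holds in this case too.

The first half of the proof is not asymptotic.
It shows that if Assumption A1 holds, $\alpha > 1$, and $\delta_{\min} \ge 4 (\alpha - 1) p$, then
\begin{align}
\label{finite}
  \Pr\left( \hat E(\alpha) \ne E_\ast \right) \le q e^{-L}, \quad
  L = \frac{g^2}{2 (1 + \alpha p / N)}, \quad
  g = \sqrt{\alpha p} - \sqrt{p} .
\end{align}
This inequality also gives consistency for other penalties (see Appendix~\ref{ap sub} for the proof).

\begin{Thm}
\label{th sub}
Under Assumptions A1--A3 and \eqref{AFW}, we have $\Pr(\hat E(\alpha) = E_\ast) \to 1$ whenever
\begin{align*}
  \alpha > 1, \quad \frac{(\sqrt{\alpha} - 1)^2 p}{\log m} \to \infty, \quad \frac{(\alpha - 1) p}{n_0^{c_3}} \to 0 .
\end{align*}
\end{Thm}

The second theorem of \citet{OO} assumes $\alpha > 2 / (1 - r)$ for some $r \in (0, 1)$, together with $\alpha p / \log m \to \infty$ and $\alpha p / n_0^{c_3} \to 0$.
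Because $(\sqrt{\alpha} - 1)^2 \ge \alpha / 12$ for $\alpha \ge 2$, its consistency assertion is a special case of Theorem~\ref{th sub}.

\subsection{Comparison with the earlier proofs}

We keep the starting point of \citet{OO}, namely \eqref{dist}, \eqref{delmin}, and a union bound over the edges.
They obtain \eqref{dist} from Cochran's theorem and \eqref{delmin} from a separate block-matrix calculation.
Writing the statistic in its usual Wald form gives both at once.

The main difference lies in the probability estimate.
Their proof of Theorem~1 centers the ratio $u_{k\ell} / v$ and invokes the two moment estimates of \citet{OY}.
It uses moments of order $2 r_1$ for true edges and $2 r_2$ for false edges.
The false edges produce four remainder terms, which are then compared according to the value of $c_3$.
Their proof of Theorem~2 uses four quoted exponential inequalities and bounds the numerator and denominator separately.
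That argument needs $\alpha > 2$, so it does not cover $\cA$, in which $\alpha$ can tend to $1$.
(For example, take $m$ fixed, $c_3 = 1$, $p = \lfloor n_0 / 2 \rfloor$, and $\beta = p^{-1/4}$.)

In the present proof, Lemma~\ref{lem sign} replaces all of these estimates, and every edge receives the same bound $e^{-L}$.
Beyond the elementary properties of normal vectors, we use only Markov's inequality and the chi-square moment generating function.

\section{Conclusion}
\label{sec con}

Consistency of the JTT method, together with its convergence order, follows from one bound on the sign of a difference of two scaled chi-square variables.
The same bound gives the finite-sample guarantee \eqref{finite} and covers both classes of penalties studied by \citet{OO}.
Like the original proof, ours relies on normal errors with a common variance.

\appendix
\section*{Appendix}
\setcounter{section}{1}
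\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{The proof of equation \eqref{dist}}
\label{ap dist}

Let $\bm d = \hat{\bm\beta}_k - \hat{\bm\beta}_\ell$.
Replacing $\hat{\bm\beta}_j$ by $\hat{\bm\beta}_j + \bm h$ raises the residual sum of squares of group $j$ by $\bm h' \bm M_j \bm h$.
Writing the common coefficient vector of groups $k$ and $\ell$ as $\hat{\bm\beta}_k + \bm h$, we obtain
\begin{align*}
  R_{k\ell} - R_0
    &= \min_{\bm h} \left\{ \bm h' \bm M_k \bm h + (\bm h + \bm d)' \bm M_\ell (\bm h + \bm d) \right\} \\
    &= \bm d' \left\{ \bm M_\ell - \bm M_\ell (\bm M_k + \bm M_\ell)^{-1} \bm M_\ell \right\} \bm d
     = \bm d' \bm A_{k\ell} \bm d .
\end{align*}
Since $\bm d \sim N_p(\bm\beta_k^\ast - \bm\beta_\ell^\ast, \sigma_\ast^2 \bm A_{k\ell}^{-1})$, we have $u_{k\ell} := (R_{k\ell} - R_0) / \sigma_\ast^2 \sim \chi^2(p, \delta_{k\ell})$.
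As in any normal linear model, $v := R_0 / \sigma_\ast^2 \sim \chi^2(N)$ is independent of the least squares estimators, and hence of $u_{k\ell}$.
The difference of the criteria is $N (R_{k\ell} - R_0) / R_0 - \alpha p$, which gives \eqref{dist}. \qed

\subsection{The proof of Theorem~\ref{th main}}
\label{ap main}

We begin by bounding the probability that $u - av$ does not have the sign of its mean.

\begin{Lem}
\label{lem sign}
Let $u \sim \chi^2(p, \delta)$ and $v \sim \chi^2(N)$ be independent, and let $a > 0$.
With $\rho = \sqrt{p + \delta}$ and $\tau = \sqrt{a N}$,
\begin{align*}
  \Pr\bigl( (\rho - \tau)(u - a v) \le 0 \bigr) \le \exp\left\{ - \frac{(\rho - \tau)^2}{2 (1 + a)} \right\}.
\end{align*}
\end{Lem}

\begin{proof}
For $t < 1$ we have $(1 - t)^{-1} = 1 + t / (1 - t) \le e^{t / (1 - t)}$.
Hence any $w \sim \chi^2(\nu, \lambda)$ satisfies
\begin{align*}
  \Ex[e^{t w / 2}] = (1 - t)^{-\nu / 2} \exp\left\{ \frac{\lambda t}{2 (1 - t)} \right\}
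    \le \exp\left\{ \frac{(\nu + \lambda) t}{2 (1 - t)} \right\}.
\end{align*}
Choose $t = (\tau - \rho) / (\tau + a \rho)$, so that
\begin{align*}
  \frac{1 - t}{\rho} = \frac{1 + a t}{\tau} = \frac{1 + a}{\tau + a \rho} > 0 .
\end{align*}
On the event in question, $t (u - a v) \ge 0$.
By Markov's inequality and independence, its probability is at most
\[
  \Ex[e^{t u / 2}] \, \Ex[e^{- a t v / 2}]
    \le \exp\left\{ \frac{t}{2} \left( \frac{\rho^2}{1 - t} - \frac{\tau^2}{1 + a t} \right) \right\}
    = \exp\left\{ - \frac{(\rho - \tau)^2}{2 (1 + a)} \right\}. \qedhere
\]
\end{proof}

To prove \eqref{finite}, suppose that $\alpha > 1$ and $\delta_{\min} \ge 4 (\alpha - 1) p$, and take $a = \alpha p / N$, so that $\tau = \sqrt{\alpha p}$.
By \eqref{dist}, the edge $(k, \ell)$ is selected exactly when $u_{k\ell} - a v \le 0$.
On a true edge, $\rho = \sqrt{p} = \tau - g$.
On a false edge,
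\begin{align*}
  \rho \ge \sqrt{(4 \alpha - 3) p} \ge (2 \sqrt{\alpha} - 1) \sqrt{p} = \tau + g .
\end{align*}
In either case $|\rho - \tau| \ge g$, and a wrong decision implies $(\rho - \tau)(u_{k\ell} - a v) \le 0$.
By Lemma~\ref{lem sign}, each of the $q$ decisions is wrong with probability at most $e^{-L}$.
Since $E_\ast \subseteq E$, this proves \eqref{finite}.

We now pass to the limit.
From $N \ge n_0 - p$ and \eqref{AFW}, we have $1 / N = O(1 / n_0)$ and $p / N = O(1)$.
Since $\alpha p = (g + \sqrt{p})^2 \le 2 g^2 + 2 p$, it follows that
\begin{align}
\label{Lorder}
  \frac{1}{L} \le \frac{2 (1 + 2 p / N)}{g^2} + \frac{4}{N} = O\left( \frac{1}{g^2} + \frac{1}{n_0} \right).
\end{align}
Let $\alpha \in \cA$.
Then $0 < (\alpha - 1) p = \beta p + 2 p / (N - 2) = o(n_0^{c_3})$, so by \eqref{delmin} the bound \eqref{finite} applies for all large $n_0$.
Put $x = \beta \sqrt{p}$, which tends to infinity by the definition of $\cA$.
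We have
\begin{align*}
  x \le (\alpha - 1) \sqrt{p} = g \left( g / \sqrt{p} + 2 \right) \le g (g + 2), \qquad
  x \le \beta p = o(n_0^{c_3}).
\end{align*}
Thus $g^{-2} = O(x^{-1})$ and $n_0^{-1} = O(x^{-1 / c_3})$.
By \eqref{Lorder}, eventually $L \ge c x^\kappa$, where $c > 0$ is a constant and $\kappa = \min\{1, 1 / c_3\}$.
Therefore
\begin{align*}
  \Pr\left( \hat E(\alpha) \ne E_\ast \right) \le m^2 \exp(- c x^\kappa)
    = O\left( m^2 x^{-2 r_1} \right) = O\left( m^2 \beta^{-2 r_1} p^{-r_1} \right).
\end{align*}
Finally, $m^2 x^{-2 r_1} = (m^{1 / r_1} / x)^{2 r_1} \to 0$ by the definition of $\cA$. \qed

\subsection{The proof of Theorem~\ref{th sub}}
\label{ap sub}

By \eqref{delmin} and $(\alpha - 1) p = o(n_0^{c_3})$, the bound \eqref{finite} applies for all large $n_0$.
The estimate \eqref{Lorder} holds for any $\alpha > 1$.
Since $\log m = o(g^2)$ by hypothesis and $\log m = o(n_0)$ by \eqref{AFW}, it gives $L / \log m \to \infty$.
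As $m \ge 2$, we conclude that $q e^{-L} \le m^{2 - L / \log m} \to 0$. \qed

\end{document}
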